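\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1 \rangle}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp confidence bands with clustered design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the length of confidence bands in Gaussian regression on $[0,1]^d$, over a H\"older ball with known smoothness $s\le1$. For an i.i.d.\ design with density $\mu$ and $d=1$, Ga\"iffas constructed a band with half-length
\[
P\big(\log n/(n\mu(x))\big)^{s/(2s+d)},
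\]
where $P$ is the sharp sup norm constant. We show, for every $d$ and every positive continuous $\mu$, that this length is not determined by $\mu$ alone. A design with the same limiting density, clustered at the scale of the bandwidth, gives a band whose expected length is smaller by a constant factor at every interior point. We characterise the best constant for the $L^p$ mean of the length, over all bands and all non-sequential designs with this density, by a variational problem. For Lipschitz functions of one variable, the i.i.d.\ design is asymptotically optimal if and only if $p\ge3$. In general, it is optimal for some finite $p$ if and only if $d+2s\le3$. The gain is numerically small: for $d=s=p=1$, the best factor lies between $0.9827$ and $0.9945$.
\end{abstract}

\maketitle

\section{Introduction \& main results}

\subsection{The model}

The observations are
\begin{equation}
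Y_i=f(X_i)+\xi_i,\qquad 1\le i\le n,
\end{equation}
where the $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the design $(X_1,\dots,X_n)$, whose points lie in $\X=[0,1]^d$. The law of the design does not depend on $f$ and is otherwise arbitrary. It may change with $n$, and points may be repeated. Given $0<s\le1$ and $L,Q>0$, the function $f$ belongs to
\[
\Sigma=\big\{f:\ \|f\|_\infty\le Q,\ \ |f(x)-f(y)|\le L|x-y|^s\text{ for all }x,y\in\X\big\}.
\]
We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set.

Throughout, $\mu$ is a positive continuous probability density on $\X$. Let $\bar\mu_n=n^{-1}\sum_i\delta_{X_i}$. We say that a sequence of designs \emph{has density} $\mu$ if $\bar\mu_n(B)\to\int_B\mu$ in probability for every cube $B\subset\X$. The basic example is an i.i.d.\ sample from $\mu$, which we call \emph{the i.i.d.\ design}.

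\subsection{Methodology}

A band $C$ is a family of intervals $C(x)$, $x\in\X$, whose endpoints are measurable functions of $x$, of the data and possibly of an independent randomisation. It has level $1-\alpha$, where $0<\alpha<1$, if
\[
\inf_{f\in\Sigma}\Prob_f\{f(x)\in C(x)\text{ for all }x\in\X\}\ge1-\alpha .
\]
We set
\[
\varphi(t)=(1-|t|^s)_+,\qquad c=\int_{\R^d}\varphi^2,\qquad q=2+d/s,
\]
and
\begin{equation}
r_{n,\mu}(x)=\Big(\frac{\log n}{n\mu(x)}\Big)^{1/q},\qquad
P=\Big(\frac{2d}{2s+d}\cdot\frac{\sigma^2L^{d/s}}{c}\Big)^{1/q}.
\end{equation}
For $d=1$ these are the rate and the constant of Ga\"iffas \cite{G05}. For the i.i.d.\ design with a H\"older density, he constructs a band such that $\E|C(x)|/r_{n,\mu}(x)\to2P$ at every $x$. He also proves that the error bound $Pr_{n,\mu}$ cannot be improved in sup norm on any fixed interval.

Since the length of such a band varies with $x$, it is natural to judge it by an average, such as its area. For a cube $I\subset\X$ and $1\le p<\infty$, we consider
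\begin{equation}
\mathcal L_{n,p}(C,I)=\sup_{f\in\Sigma}\E_f\Big\{\frac1{|I|}\int_I\Big(\frac{|C(x)|}{2Pr_{n,\mu}(x)}\Big)^pdx\Big\}.
\end{equation}
We ask how small this quantity can be made by the choice of the band and of the design. The density $\mu$ is kept fixed, so every region keeps its share of the data.

\subsection{Upper and lower bounds}

For a nonzero locally finite measure $\nu$ on $\R^d$, we define $\rho_\nu(x)>0$ by
\begin{equation}\label{eq:rho}
F_\nu(x,\rho_\nu(x))=1,\qquad\text{where }\
F_\nu(x,\rho)=\frac1c\int(\rho-|t-x|^s)_+^2\,\nu(dt).
\end{equation}
For the Lebesgue measure $\lambda$ we have $F_\lambda(x,\rho)=\rho^q$ and $\rho_\lambda\equiv1$. We say that $\nu$ is periodic if it is invariant under $\ell\mathbb Z^d$ for some $\ell>0$. In that case $m(\nu)=\ell^{-d}\nu([0,\ell)^d)$ is its mean density, and $\av{\cdot}$ denotes the Lebesgue average over a period. A \emph{pattern} is a periodic measure with $m(\nu)=1$. The constant which answers our question is
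\begin{equation}\label{eq:kappa}
\kappa_p=\inf\big\{\av{\rho_\nu^p}^{1/p}:\ \nu\text{ is a pattern}\big\}\le1 .
\end{equation}
It depends only on $p$, $s$ and $d$.

In section~\ref{sec:construction} we define a band $C_n$, computed from the data and from $s,L,\sigma$ only. Its length does not depend on the $Y_i$.

\begin{theorem}[Upper bound]\label{thm:upper}
The coverage probability of $C_n$ tends to $1$, uniformly over $\Sigma$ and over all designs. For every pattern $\nu$ there is a sequence of designs with density $\mu$ such that, for all $p\ge1$ and $x\in(0,1)^d$,
\begin{equation}\label{eq:upper}
\E\Big(\frac{|C_n(x)|}{2Pr_{n,\mu}(x)}\Big)^p\longrightarrow\av{\rho_\nu^p},
\end{equation}
and $\mathcal L_{n,p}(C_n,I)\to\av{\rho_\nu^p}$ for every cube $I$. For the i.i.d.\ design, both limits equal $1$.
\end{theorem}

Let $\mathcal L^*_{n,p}(I)$ be the infimum of $\mathcal L_{n,p}(C,I)$ over all bands of level $1-\alpha$, for a given design.

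\begin{theorem}[Lower bound]\label{thm:lower}
For every sequence of designs with density $\mu$, every cube $I\subset\X$ and every $p\ge1$,
\begin{equation}\label{eq:lower}
\liminf_n\mathcal L^*_{n,p}(I)\ge(1-\alpha)\kappa_p^p .
\end{equation}
For the i.i.d.\ design, $\kappa_p$ can be replaced by $1$. When $\mu\equiv1$ and $I=\X$, \eqref{eq:lower} holds for every sequence of designs, with or without a density.
\end{theorem}

The factor $1-\alpha$ is attained by replacing $C_n$ with the band $\{0\}$ on an independent event of probability $\alpha-o(1)$. Hence the two bounds match.

\begin{corollary}\label{cor}
For the i.i.d.\ design, $\mathcal L^*_{n,p}(I)\to1-\alpha$. The infimum of $\limsup_n\mathcal L^*_{n,p}(I)$ over all sequences of designs with density $\mu$ is $(1-\alpha)\kappa_p^p$.
\end{corollary}

\subsection{The critical exponent}

By corollary~\ref{cor}, the i.i.d.\ design is asymptotically optimal exactly when $\kappa_p=1$. The map $p\mapsto\kappa_p$ is nondecreasing, and an inequality $\av{\rho_\nu^p}<1$ persists when $p$ is slightly increased. So there is $p_c\in[1,\infty]$ such that
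\[
\kappa_p=1\iff p\ge p_c .
\]
The following theorem is our main result.

\begin{theorem}[Critical exponent]\label{thm:critical}
Let $0<s\le1$ and $d\ge1$.
\begin{enumerate}
\item[(i)] If $d=s=1$, then $p_c=3$.
\item[(ii)] We have $p_c<\infty$ if and only if $d+2s\le3$.
\item[(iii)] We always have $p_c\ge d/s$.
\end{enumerate}
In particular, $\kappa_1<1$ for all $s$ and $d$.
\end{theorem}

Thus the limit $2P$ for the expected length can always be lowered, at all interior points at once, without changing $\mu$. For Lipschitz functions, the theorem settles every pair $(d,p)$ with $1\le p<\infty$: \emph{uniform sampling is asymptotically optimal for the $L^p$ mean of the length if and only if $d=1$ and $p\ge3$.} The next proposition limits the gain.

\begin{proposition}\label{prop:size}
For all $p\ge1$,
\[
\kappa_p\ge\kappa_1\ge\frac q{q+1}\Big(\frac94\Big)^{1/q}.
\]
When $d=s=1$, we have $0.9827<\kappa_1<0.9945$. The upper estimate is given by a pattern made of equally spaced atoms.
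\end{proposition}

\subsection{Outline}

Section~\ref{sec:discussion} comments on these results and on earlier work. The band and the designs are built in section~\ref{sec:construction}. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:critical} contain the proofs. Appendix~\ref{sec:fourier} collects classical facts about the Fourier transforms of $\varphi$ and $\varphi^2$.

\section{Discussion}\label{sec:discussion}

\subsection{Motivation}

In asymptotic nonparametric regression, a design is usually summarised by its limiting density, and optimising the design means optimising this density. The formula of \cite{G05} gives a band with area proportional to $\int\mu^{-1/q}$. By Jensen's inequality this is smallest for $\mu\equiv1$, which suggests that uniform sampling cannot be beaten.

For the mean squared error of linear estimators, there is a good reason to ignore the fine structure of the design. If $n_j$ observations are made at the $j$th site, the estimator giving total weight $w_j$ to that site has maximal risk $\mathrm{bias}(w)^2+\sigma^2\sum w_j^2/n_j$. This is jointly convex in the $w_j$ and $n_j$, so averaging a pattern over its translates can only help. The length of a band is instead the sum of the bias and of a multiple of the standard deviation, and this convexity is lost. Theorem~\ref{thm:critical} describes when the loss matters.

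\subsection{Literature}

The constant $P$ goes back to Korostelev \cite{K93}, and its link with optimal recovery to Donoho \cite{D94}. Bertin \cite{B04} treated random designs, with a rate governed by $\inf\mu$. The closest work to ours is \cite{G05}, where $\inf\mu$ is replaced by $\mu(x)$ and the inhomogeneous band is introduced. Spatially dependent rates for more general designs were later obtained, up to constants, in \cite{G09} and \cite{SZ24}. In the sharp results just quoted, the design is either equispaced or drawn from a fixed continuous density. It is therefore uniform at the scale of the bandwidth, which corresponds to the pattern $\lambda$.

Optimal design densities for kernel and local linear smoothers are derived in \cite{M84} and \cite{CHT98}, and a minimax property of the uniform density is proved in \cite{BD01}. These papers use squared error and optimise over densities. Under Gaussian process priors, replication can be preferable to a new site in finite samples, see \cite{BHGL19}. We do not know of an earlier result in which the fine structure of a design improves the sharp constant of a band, nor of an earlier version of theorem~\ref{thm:critical}.

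\subsection{About theorem \ref{thm:upper}}

The weights of our estimator have the form found by Sacks and Ylvisaker \cite{SY78}. Optimising bias plus a multiple of the standard deviation for the observed design is a known idea, see \cite{AL16} and \cite{AK18}. A length computed from the empirical design on a grid already appears in \cite{G05}. What is new here is the choice of the design. For the pattern of proposition~\ref{prop:size}, it has of the order of $(n/\log n)^{1/3}$ distinct sites, each heavily replicated.

There is no conflict with the lower bound of \cite{G05}. For any pattern, $\av{F_\nu(\cdot,1)}=1$, so that $\max\rho_\nu\ge1$. The band is shorter near the clusters and longer between them, and only its average improves. A random shift of the pattern turns this average into the pointwise statement \eqref{eq:upper}.

\subsection{About theorem \ref{thm:lower}}

The proof uses independent bumps in disjoint cells, as in \cite{K93,D94,B04,G05}. It also uses the principle that an honest band must contain the functions which the data cannot rule out, as in \cite{L97,Du03}. One more ingredient is needed. The hardest bump depends on the realised design, whereas the prior cannot, since the coverage is only required on average over the design. We therefore randomise the position and the height of the bumps.

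\subsection{About theorem \ref{thm:critical}}

The lower bounds on $p_c$ come from a small sinusoidal perturbation of $\lambda$. Its effect is decided by the sign of a Fourier transform, much as in the clustering criterion of \cite{LLWL01} for soft particles. When $d=s=1$, the relevant period is the bandwidth itself.

The converse statements are global. For $d=s=1$ we need the following inequality, which may be of independent interest: if $\nu$ is a periodic measure on $\R$ with mean density $1$, then
\begin{equation}\label{eq:cubic}
\int(r(x)-|t-x|)_+^2\,\nu(dt)=\frac23\ \text{ for all }x\quad\Longrightarrow\quad\av{r^3}\ge1 .
\end{equation}
Its second variation at $\lambda$ vanishes in infinitely many directions. We prove it by an exact identity, which writes $\av{r^3}-1$ as a sum of nonnegative terms.

\subsection{About proposition \ref{prop:size}}

In terms of the sample size needed for a given mean length, the gain is the factor $\kappa_1^q$. For $d=s=1$, the best possible saving lies between $1.6\%$ and $5.1\%$. Since $\kappa_1^q>9/(4e)$, it is below $18\%$ for all $s\le1$ and $d$. So the i.i.d.\ design is never optimal for the mean length, but it is never far from optimal.

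We do not know the value of $\kappa_p$ for $p<p_c$, or whether equally spaced atoms attain $\kappa_1$ when $d=s=1$. The case $s>1$ and sequential designs are not treated here.

\section{Construction of the band and of the design}\label{sec:construction}

\subsection{Main idea}

The half-length of the band is, after rescaling, the function \eqref{eq:rho} associated with the empirical design. It then suffices to make the design look locally like the pattern $\nu$.

The map $\rho\mapsto F_\nu(x,\rho)$ is continuous, goes from $0$ to $\infty$, and is strictly increasing where it is positive. So $\rho_\nu$ is well defined. We shall use the following properties.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\nu\le\nu'$, then $\rho_{\nu'}\le\rho_\nu$. Moreover $|\rho_\nu(x)-\rho_\nu(y)|\le|x-y|^s$.
\item[(b)] The ratio $F_\nu(x,\rho)/\rho^2$ is nondecreasing in $\rho$. In particular, if $F_\nu(x,\rho)=\theta>0$, then $\rho_\nu(x)/\rho$ lies between $1$ and $\theta^{-1/2}$.
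\item[(c)] For every nonzero periodic $\nu$, we have $\av{\rho_\nu^p}\ge\kappa_p^p\,m(\nu)^{-p/q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition and from $|t-y|^s\le|t-x|^s+|x-y|^s$. Part (b) holds for each integrand in \eqref{eq:rho}. For (c), let $\nu_a(A)=a^{-2s}\nu(A/a)$. Then $\rho_{\nu_a}(ax)=a^s\rho_\nu(x)$ and $m(\nu_a)=a^{-2s-d}m(\nu)$, and we take $a^{2s+d}=m(\nu)$.
\end{proof}

\subsection{The band}

Let $u_n^2=\frac{2d}{2s+d}\log n$. We define $R_n(x)>0$ and the weights $w_i(x)$ by
\[
w_i(x)=\big(R_n(x)-L|X_i-x|^s\big)_+,\qquad\sum_{i=1}^nw_i(x)^2=\sigma^2u_n^2,
\]
and we set $\widehat f_n(x)=\sum_iw_i(x)Y_i/\sum_iw_i(x)$. We partition $\X$ into $k_n^d$ equal cubes with centres $x_j$, where $k_n=\lceil n^{1/(2s+d)}\rceil$, and we put $\delta_n=L(\sqrt d/k_n)^s$. For $x$ in the $j$th cube, the band is
\[
C_n(x)=\big[\widehat f_n(x_j)-R_n(x_j)-\delta_n,\ \widehat f_n(x_j)+R_n(x_j)+\delta_n\big].
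\]

For $a>0$, define the bandwidth $h_n(a)$ by $Lh_n(a)^s=P(\log n/(na))^{1/q}$. Equivalently, $cL^2na\,h_n(a)^{2s+d}=\sigma^2u_n^2$. With $h=h_n(a)$, a change of scale gives
\begin{equation}\label{eq:scaling}
R_n(x)=Lh^s\rho_{\nu_n}(x/h),\qquad\text{where }\ \nu_n=\frac1{nah^d}\sum_{i=1}^n\delta_{X_i/h}.
\end{equation}
We write $h_n=h_n(1)$. Note that $\delta_n=o(h_n^s)$.

\subsection{The design}

Let $\nu$ be a pattern with period $\ell$, and let $\tau_n=1/\log n$. Let $U$ and $V$ be independent and uniform on $[0,\ell)^d$ and $[0,1)^d$ respectively. We call \emph{blocks} the nonempty intersections of $\X$ with the cubes $\tau_n(j+V+[0,1)^d)$, $j\in\mathbb Z^d$. For a block $B$, put $\mu_B=\inf_B\mu$ and $h_B=h_n(\mu_B)$. We define the measure
\[
\pi_n(A)=\sum_B\mu_Bh_B^d\;\nu\big(U+(A\cap B)/h_B\big).
\]
Given $(U,V)$, the $X_i$ are drawn independently from $\pi_n/\pi_n(\X)$. This is well defined for large $n$, as we see below.

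\section{Proof of theorem \ref{thm:upper} and proposition \ref{prop:size}}\label{sec:upper}

\subsection{Preparatory results}

\begin{lemma}\label{lem:coverage}
For every design and every $f\in\Sigma$, the band $C_n$ fails to cover $f$ with probability at most $2^d/u_n$.
\end{lemma}

\begin{proof}
Write $w_i=w_i(x_j)$. Given the design, $\sum w_i\xi_i$ is centred Gaussian with standard deviation $\sigma^2u_n$. So $|\sum w_i\xi_i|\le\sigma^2u_n^2=\sum w_i^2$, except with probability at most $e^{-u_n^2/2}/u_n$. When this holds,
\[
|\widehat f_n(x_j)-f(x_j)|\le\frac{\sum w_i\,(L|X_i-x_j|^s+w_i)}{\sum w_i}=R_n(x_j),
\]
and $f$ is covered on the $j$th cube. There are $k_n^d\le2^de^{u_n^2/2}$ cubes.
\end{proof}

\begin{lemma}\label{lem:design}
The designs of section~\ref{sec:construction} have density $\mu$. For these designs and for the i.i.d.\ design, $\sup_{x\in\X}\E(R_n(x)/h_n^s)^p=O(1)$ for every $p\ge1$.
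\end{lemma}

\begin{proof}
All the $h_B$ are of order $h_n$. If $A$ is a box contained in a block $B$, counting the periods which meet its boundary gives
\[
h_B^d\,\nu(U+A/h_B)=|A|+O(h_n\tau_n^{d-1}).
\]
There are $O(\tau_n^{-d})$ blocks, $h_n/\tau_n\to0$, and $\mu$ is uniformly continuous. Hence $\pi_n(A)\to\int_A\mu$ for every cube $A\subset\X$, uniformly in $(U,V)$. In particular $\pi_n(\X)\to1$, and the first claim follows from Chebyshev's inequality.

For large $n$, each $x\in\X$ lies in a cube of side $4\ell\max_Bh_B$ contained in $\X$. This cube is cut at most once in each coordinate by the blocks, so it contains a cube of side $\ell h_B$ lying in a single block $B$. Thus there are constants $K,K'>0$ such that, given $(U,V)$, the ball with centre $x$ and radius $Kh_n$ has probability at least $2K'h_n^d$. The same is true for the i.i.d.\ design. By Chernoff's bound, this ball contains at least $K'nh_n^d$ design points, except with probability $\exp(-K'nh_n^d/4)$. When it does,
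\[
R_n(x)\le L(Kh_n)^s+\sigma u_n(K'nh_n^d)^{-1/2}=O(h_n^s).
\]
In all cases $R_n(x)\le Ld^{s/2}+\sigma u_n/\sqrt n=O(1)$. The moment bound follows, since $nh_n^d$ grows at least like a power of $n$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of theorem \ref{thm:upper}]
The coverage is given by lemma~\ref{lem:coverage}. By lemma~\ref{lem:basic}(a) and \eqref{eq:scaling},
\[
R_n(x)\le|C_n(x)|/2\le R_n(x)+2\delta_n,
\]
so it suffices to study $R_n(x)$.

Fix $x\in(0,1)^d$. Let $B$ be its block, $h=h_B$ and $\rho^*=\rho_\nu(U+x/h)$. Given $V$, the point $U+x/h$ is uniform modulo $\ell\mathbb Z^d$, so $\E(\rho^*)^p=\av{\rho_\nu^p}$. With probability tending to $1$, the block $B$ contains the ball with centre $x$ and radius $(\max\rho_\nu)^{1/s}h$. On this event, take $\nu_n$ as in \eqref{eq:scaling} with $a=\mu_B$. Given $(U,V)$, the variable $F_{\nu_n}(x/h,\rho^*)$ has mean
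\[
F_\nu(U+x/h,\rho^*)/\pi_n(\X)=1+o(1).
\]
It is a sum of independent nonnegative terms of size $O(1/(nh^d))$, so its variance tends to $0$. By lemma~\ref{lem:basic}(b), $\rho_{\nu_n}(x/h)/\rho^*\to1$ in probability. Since $\mu_B\to\mu(x)$, we obtain
\begin{equation}\label{eq:inprob}
\frac{R_n(x)}{Pr_{n,\mu}(x)}-\rho^*\longrightarrow0\quad\text{in probability.}
\end{equation}
For the i.i.d.\ design, the same computation with $a=\mu(x)$ gives \eqref{eq:inprob} with $\rho^*=1$. Lemma~\ref{lem:design} provides uniform integrability, hence \eqref{eq:upper}. It also allows us to integrate over $I$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:size}]
For $\theta,\rho,v\ge0$, the inequality between the arithmetic and geometric means gives
\[
(\theta-\rho)(\rho-v)_+^2\le\tfrac4{27}(\theta-v)_+^3 .
\]
Let $\nu$ be a pattern. We take $\rho=\rho_\nu(x)$ and $v=|t-x|^s$, integrate against $\nu(dt)/c$, and average over $x$. Since $\int(\theta-|t|^s)_+^3dt=3c\,\theta^{q+1}/(q+1)$, we get
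\[
\theta-\av{\rho_\nu}\le\frac{4\theta^{q+1}}{9(q+1)} .
\]
The choice $\theta^q=9/4$ gives the lower bound, which equals $0.98277\ldots$ for $q=3$.

Now let $d=s=1$, so that $c=2/3$. Take for $\nu$ the measure with mass $\Delta$ at each point of $\Delta\mathbb Z$. Put $a=(2/(3\Delta))^{1/2}$ and assume $a\le\Delta$. For $0\le x\le\Delta/2$ we have $\rho_\nu(x)\le a+x$, so only the atoms at $0$ and $\Delta$ contribute to \eqref{eq:rho}. Solving this equation gives
\[
\rho_\nu(x)=\begin{cases}a+x,&0\le x\le(\Delta-a)/2,\\[2pt]
\Delta/2+\sqrt{a^2/2-(\Delta/2-x)^2},&(\Delta-a)/2\le x\le\Delta/2.\end{cases}
\]
Therefore
\[
\av{\rho_\nu}=\frac\Delta4+a-\frac{a^2}\Delta\Big(\frac12-\frac\pi8\Big).
\]
For $\Delta=25/24$ we have $a=4/5$ and $\av{\rho_\nu}=0.99449\ldots$
\end{proof}

\section{Proof of theorem \ref{thm:lower}}\label{sec:lower}

We first show that, for any design, a band cannot be much shorter than $2R_n$ on average. We then bound the average of $R_n$ from below.

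\subsection{Preparatory results}

In this section $h=h_n$, and $\nu_n$ is given by \eqref{eq:scaling} with $a=1$. Thus $Lh^s=Pr_{n,\mu}(x)\mu(x)^{1/q}$. For $A\ge1$ we put
\[
\rho_{n,A}(x)=\min\big(\rho_{\nu_n}(x/h),A\big),\qquad
Z_{n,A}=\frac1{|I|}\int_I\mu(x)^{p/q}\rho_{n,A}(x)^p\,dx .
\]

\begin{lemma}\label{lem:bayes}
Let $A\ge1$ and $0<\eps<1$. There are priors on $\Sigma$ with the following property. For any designs and any bands $C$ of level $1-\alpha$, with probability at least $1-\alpha-o(1)$ under the mixture, the inequality
\begin{equation}\label{eq:bayes}
\frac{|C(x)|}{2Lh^s}\ge\rho_{n,A}(x)-(A+3)\eps
\end{equation}
holds for all $x\in\X$ outside a set of measure at most $5\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} We place in $\X$ a family of $M=\lfloor1/(Th)\rfloor^d$ disjoint cubes of side $Th$, called cells. The core of a cell is the set of its points at distance at least $2(2A)^{1/s}h$ from its boundary. We fix $T$ so large that the cores have total measure at least $1-\eps$ for large $n$.

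In each core we choose a finite net such that every point $x$ of the core satisfies $|x-y|^s\le\eps h^s$ for some $y$ of the net. The \emph{bumps} of the cell are the functions
\[
g=\pm L\big(ah^s-|\cdot-y|^s\big)_+,
\]
where $y$ is in the net and $a\in(0,A]$ is a multiple of $\eps$. Their number $J$ can be taken independent of the cell and of $n$.

Independently for each cell $k$, let $g_k=0$ with probability $1-\eps$, and otherwise let $g_k$ be a uniformly chosen bump. Put $f=\sum_kg_k$. Each bump satisfies the H\"older condition and is bounded by $ALh^s$, and the supports in distinct cells are at least $(2A)^{1/s}h$ apart. So $f\in\Sigma$ for large $n$. We denote by $\Prob$ the joint law of $f$, the data and the randomisation.

\emph{Step 2: the posterior.} Write
\[
\|g\|_n^2=\sigma^{-2}\sum_ig(X_i)^2,\qquad S_g=\sigma^{-2}\sum_ig(X_i)Y_i .
\]
Given the data, the $g_k$ are independent, and the prior weight of $g$ is multiplied by $\exp(S_g-\|g\|_n^2/2)$ before normalisation. Call a cell \emph{quiet} if $|S_g|\le u_n^{1/2}\|g\|_n$ for all its bumps. Call a bump \emph{weak} if $\|g\|_n\le(1-\eps)u_n$. In a quiet cell all the multipliers are at most $e^{u_n/2}$, so each weak bump has posterior probability at least
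\[
\gamma_n=\frac\eps J\exp\Big(-\frac{u_n}2-u_n^{3/2}-\frac{(1-\eps)^2u_n^2}2\Big).
\]
Since $\log M\sim u_n^2/2$, we have $M\gamma_n\to\infty$.

Call a cell \emph{bad} if it is quiet and has a weak bump $g$ such that $g(x)\notin C(x)$ on a subset of the cell of positive measure. If more than $\eps M$ cells are bad, the posterior probability that $C$ covers $f$ is at most $(1-\gamma_n)^{\eps M}=o(1)$. As $C$ has level $1-\alpha$,
\[
\Prob\{\text{at most }\eps M\text{ cells are bad}\}\ge1-\alpha-o(1).
\]
With probability tending to $1$, at most $2\eps M$ cells have $g_k\ne0$. A cell with $g_k=0$ fails to be quiet with probability at most $2Je^{-u_n/2}$. So, with probability tending to $1$, at most $3\eps M$ cells are not quiet. Altogether, with probability at least $1-\alpha-o(1)$, the cores of the cells which are quiet and not bad have total measure at least $1-5\eps$.

\emph{Step 3: the length.} Let $x$ lie in such a core, and let $y$ be a point of the net with $|x-y|^s\le\eps h^s$. Let $a$ be the largest multiple of $\eps$ with $a\le(1-\eps)\rho_{n,A}(y)$. If $a>0$, the two bumps with parameters $(y,a)$ are weak, by lemma~\ref{lem:basic}(b) and the definition of $R_n(y)$. Outside a null set of $x$, their values both belong to $C(x)$. Hence
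\[
|C(x)|/(2Lh^s)\ge a-\eps,
\]
which is also trivially true if $a=0$. By lemma~\ref{lem:basic}(a),
\[
a-\eps\ge(1-\eps)\rho_{n,A}(y)-2\eps\ge\rho_{n,A}(x)-(A+3)\eps.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:periodise}
For every cube $B\subset\X$ and every realisation of the design,
\[
\frac1{|B|}\int_B\rho_{n,A}^p\ge\kappa_p^p\Big(\frac{\bar\mu_n(B)}{|B|}+A^{-q}\Big)^{-p/q}-O(h),
\]
where the constant in $O(h)$ does not depend on the design.
\end{lemma}

\begin{proof}
Restrict $\nu_n$ to the interior of $B/h$, extend it periodically and add $A^{-q}\lambda$. The resulting measure $\tilde\nu$ satisfies $m(\tilde\nu)\le\bar\mu_n(B)/|B|+A^{-q}$, and $\rho_{\tilde\nu}\le A$ everywhere. For $\rho\le A$, the value $F_{\nu_n}(x/h,\rho)$ only involves the ball of radius $A^{1/s}$ about $x/h$. So $\rho_{\tilde\nu}(x/h)\le\rho_{n,A}(x)$ at all points $x\in B$ farther than $A^{1/s}h$ from the boundary. The other points of $B$ have measure $O(h)$. We conclude by lemma~\ref{lem:basic}(c).
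\end{proof}

\subsection{Proof of theorem \ref{thm:lower}}

Fix $\eta>0$. We split $I$ into finitely many cubes on which $\mu$ is nearly constant, and apply lemma~\ref{lem:periodise} to each of them. As the designs have density $\mu$, we obtain for $A$ large enough
\begin{equation}\label{eq:Z}
\Prob\{Z_{n,A}\ge\kappa_p^p-\eta\}\longrightarrow1 .
\end{equation}
If $\mu\equiv1$ and $I=\X$, we use the single cube $B=\X$. Since $\bar\mu_n(\X)=1$, no assumption on the design is then needed. For the i.i.d.\ design and $A\ge\max\mu^{-1/q}$, \eqref{eq:inprob} and bounded convergence give $Z_{n,A}\to1$ in probability, so \eqref{eq:Z} holds with $1$ in place of $\kappa_p$.

On the event of lemma~\ref{lem:bayes},
\[
\frac1{|I|}\int_I\Big(\frac{|C(x)|}{2Pr_{n,\mu}(x)}\Big)^pdx\ge Z_{n,A}-K\eps,
\]
where $K$ does not depend on $n$ or $\eps$. The supremum over $\Sigma$ is at least the mean under the prior. So, for any sequence of bands of level $1-\alpha$,
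\[
\liminf_n\mathcal L_{n,p}(C,I)\ge(1-\alpha)(\kappa_p^p-\eta-K\eps).
\]
We let $\eps\to0$, and then $\eta\to0$. \qed

\section{Proof of theorem \ref{thm:critical}}\label{sec:critical}

\subsection{Preparatory results}

For $k\ge0$ and $j=1,2$, let
\[
\Phi_j(k)=\int_{\R^d}\varphi(t)^j\cos(kt_1)\,dt .
\]
This is the Fourier transform of the radial function $\varphi^j$ at any frequency of norm $k$. The theorem rests on three lemmas, which are proved in section~\ref{sec:lemmas}.

\begin{lemma}[instability]\label{lem:instability}
If $\kappa_p=1$, then for all $k\ge0$,
\begin{equation}\label{eq:necessary}
\Phi_2(k)>0\quad\text{and}\quad4\Phi_1(k)+(p-q)\Phi_2(k)\ge0 .
\end{equation}
\end{lemma}

\begin{lemma}[cubic inequality]\label{lem:cubic}
If $d=s=1$, then $\av{\rho_\nu^3}\ge1$ for every pattern $\nu$.
\end{lemma}

\begin{lemma}[large exponents]\label{lem:large}
If $|\Phi_1|\le K_0\Phi_2$ on $[0,\infty)$ for some constant $K_0$, then $\kappa_p=1$ for $p$ large enough.
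\end{lemma}

\subsection{Proof of theorem \ref{thm:critical}}

(i) Here $q=3$ and $\Phi_1(k)=2(1-\cos k)/k^2$ vanishes at $k=2\pi$. So \eqref{eq:necessary} forces $p\ge3$. Conversely, $\kappa_3=1$ by lemma~\ref{lem:cubic}.

(ii) Suppose $d+2s>3$, that is, $d+s>(d+3)/2$. By \eqref{eq:Phi1} and \eqref{eq:Phi2}, for every $p$,
\[
k^{(d+3)/2}\big(4\Phi_1(k)+(p-q)\Phi_2(k)\big)=4A_2\cos\big(k-(d+3)\pi/4\big)+o(1)
\]
as $k\to\infty$. This takes negative values, so $\kappa_p<1$ by lemma~\ref{lem:instability}.

Suppose now $d+2s\le3$. The same expansions give $\Phi_1(k)=O(k^{-d-s})$ and $\Phi_2(k)\sim2A_1k^{-d-s}$. Since $d\le2$, we also have $\Phi_2>0$ everywhere, by section~\ref{sec:positivity}. So $|\Phi_1|/\Phi_2$ is bounded, and lemma~\ref{lem:large} applies.

(iii) If $\kappa_p=1$, the continuous and compactly supported function $4\varphi+(p-q)\varphi^2$ has a nonnegative Fourier transform. It is therefore maximal at the origin. Thus $v\mapsto4v+(p-q)v^2$ attains its maximum over $[0,1]$ at $v=1$. Its derivative there is $2(p-d/s)$, so $p\ge d/s$.

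Finally, $d/s>1$ unless $d=s=1$. So (i) and (iii) give $p_c>1$ in all cases. \qed

\subsection{Proof of lemmas \ref{lem:instability}, \ref{lem:cubic} and \ref{lem:large}}\label{sec:lemmas}

\begin{proof}[Proof of lemma \ref{lem:instability}]
For $k>0$ and small $\eps$, consider the pattern $\nu(dt)=(1+\eps\cos(kt_1))\,dt$. With $y=\eps\cos(kx_1)$, we have $F_\nu(x,\rho)=\rho^q+yG(\rho)$, where
\[
cG(\rho)=\int(\rho-|t|^s)_+^2\cos(kt_1)\,dt=\rho^q\,\Phi_2(k\rho^{1/s}).
\]
The function $G$ is smooth on $(0,\infty)$. Differentiating both expressions gives
\begin{equation}\label{eq:G}
cG(1)=\Phi_2(k),\qquad cG'(1)=2\Phi_1(k)=q\Phi_2(k)+k\Phi_2'(k)/s .
\end{equation}
By the implicit function theorem,
\[
\rho_\nu(x)=1-\frac{G(1)}q\,y+\frac{2G(1)G'(1)-(q-1)G(1)^2}{2q^2}\,y^2+O(\eps^3).
\]
Since $\av y=0$ and $\av{y^2}=\eps^2/2$, it follows that
\[
\av{\rho_\nu^p}=1+\frac{p\,\eps^2}{4q^2c^2}\,\Phi_2(k)\big(4\Phi_1(k)+(p-q)\Phi_2(k)\big)+O(\eps^3).
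\]
If $\kappa_p=1$, the coefficient of $\eps^2$ is nonnegative for every $k>0$. By \eqref{eq:G}, this means that $k^{s(p+q)}\Phi_2(k)^2$ is nondecreasing. As $\Phi_2(0)=c>0$, the function $\Phi_2$ never vanishes, and \eqref{eq:necessary} follows.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:cubic}]
\emph{Step 1: reformulation.} Convolving $\nu$ with a Gaussian density convolves $F_\nu(\cdot,\rho)$ with the same density. As the variance tends to $0$, the result converges to $F_\nu$ uniformly for bounded $\rho$. By lemma~\ref{lem:basic}(b), the corresponding solutions of \eqref{eq:rho} converge uniformly to $\rho_\nu$. So we may assume that $\nu$ has a smooth positive density, with period $\ell$ and mean $1$. We write this density as $g''$, where $g(x)-x^2/2$ is periodic.

Put $r=\rho_\nu$, and for a smooth function $\phi$ define
\[
\T\phi(x)=\int_{-r(x)}^{r(x)}\big(\phi(x+t)-\phi(x)\big)\,dt=\frac12\int(r(x)-|t|)_+^2\,\phi''(x+t)\,dt .
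\]
As $c=2/3$, equation \eqref{eq:rho} reads $\T g=1/3$. By the implicit function theorem, $r$ is smooth and
\[
r'(x)=-\frac{\int\operatorname{sgn}(t)\,(r(x)-|t|)_+\,g''(x+t)\,dt}{\int(r(x)-|t|)_+\,g''(x+t)\,dt}\in(-1,1).
\]
Hence $\beta_\pm(x)=x\pm r(x)$ are increasing diffeomorphisms of $\R$, which commute with the translation by $\ell$. We introduce the periodic functions
\[
E(x)=g(x)-\frac{x^2}2-\frac{r(x)^2}4,\qquad e=E' .
\]
Since $\T$ maps $x^2/2$ to $r^3/3$, we have
\begin{equation}\label{eq:main}
\tfrac13(r^3-1)=-\tfrac14\T(r^2)-\T E .
\end{equation}
We use this equation twice: once integrated, and once differentiated.

\emph{Step 2: the integrated equation.} For $u>0$, let
\[
\chi_\pm(x,u)=\ind{u<r(x)}-\ind{u<r(x\mp u)},
\]
so that $\chi_+(x,u)=-\chi_-(x-u,u)$. For periodic $\phi$, a shift of the variable $x$ gives
\[
-\int_0^\ell\T\phi=\int_0^\ell\!\int_0^\infty\chi_+(x,u)\big(\phi(x)-\phi(x-u)\big)\,du\,dx .
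\]
We apply this to $r^2/4+E$, and we split the increments between the two ends of $[x-u,x]$:
\begin{align*}
r(x)^2-r(x-u)^2&=\big(r(x)^2-u^2\big)-\big(r(x-u)^2-u^2\big),\\
E(x)-E(x-u)&=\int_0^{u/2}e(x-t)\,dt+\int_0^{u/2}e(x-u+t)\,dt .
\end{align*}
In the second term of each line we take $x-u$ as the new variable. Then \eqref{eq:main} gives
\begin{equation}\label{eq:A}
\frac13\int_0^\ell(r^3-1)=A_++A_-,
\end{equation}
where
\[
A_\pm=\int_0^\ell\!\int_0^\infty\chi_\pm(x,u)\Big[\frac{r(x)^2-u^2}4\pm\int_0^{u/2}e(x\mp t)\,dt\Big]du\,dx .
\]

\emph{Step 3: the differentiated equation.} We have $\T\phi=\int_{\beta_-}^{\beta_+}\phi-2r\phi$, with $\beta_+'+\beta_-'=2$ and $\beta_+'-\beta_-'=2r'$. Therefore
\begin{equation}\label{eq:derivative}
(\T\phi)'(z)=\sum_\pm\beta_\pm'(z)\int_0^{r(z)}\big(\phi'(z\pm t)-\phi'(z)\big)\,dt .
\end{equation}
Put $D_\pm(z)=r(\beta_\pm(z))^2-r(z)^2$. For $\phi=r^2$, the right side of \eqref{eq:derivative} is $\beta_+'D_+-\beta_-'D_--4r^2r'$. So the terms $r^2r'$ cancel when we differentiate \eqref{eq:main}, and
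\begin{equation}\label{eq:differentiated}
(\T E)'+\tfrac14\big(\beta_+'D_+-\beta_-'D_-\big)=0 .
\end{equation}
We multiply \eqref{eq:differentiated} by $-e(z)$ and integrate over a period, using \eqref{eq:derivative} and
\[
-e(z)\big(e(z\pm t)-e(z)\big)=\tfrac12\big(e(z\pm t)-e(z)\big)^2-\tfrac12\big(e(z\pm t)^2-e(z)^2\big).
\]
The last term contributes $-\frac12\int_0^\ell(\T H)'$, where $H'=e^2$. This is zero: $H$ is a periodic function plus a linear one, and $\T$ annihilates linear functions, so $\T H$ is periodic. We obtain
\begin{equation}\label{eq:B}
B_++B_-=0,
\end{equation}
where
\[
B_\pm=\int_0^\ell\beta_\pm'(z)\Big[\frac12\int_0^{r(z)}\big(e(z\pm t)-e(z)\big)^2dt\mp\frac14e(z)D_\pm(z)\Big]dz .
\]

\emph{Step 4: completing the square.} We show that $A_++B_+\ge0$. This step only uses that $r$ and $e$ are smooth and periodic, with $r>0$ and $|r'|<1$. For given $x$, put
\[
z=\beta_+^{-1}(x),\qquad a=r(z)=x-z,\qquad b=r(x),\qquad\psi(t)=e(x-t)-e(z).
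\]
Since $|r'|<1$, we have $b<2a$. The condition $u<r(x-u)$ means $\beta_+(x-u)>x$, that is, $u<a$. So $\chi_+(x,u)=\ind{u<b}-\ind{u<a}$. We change variables from $z$ to $x$ in $B_+$, and we note that
\[
\frac{D_+(z)}4=\frac{b^2-a^2}4=\int_a^b\frac u2\,du,
\]
where the integral is oriented. This gives $A_++B_+=\int_0^\ell W(x)\,dx$, with
\[
W(x)=\int_a^b\frac{b^2-u^2}4\,du+\int_a^b\!\int_0^{u/2}\psi(t)\,dt\,du+\frac12\int_0^a\psi(t)^2\,dt .
\]
The first term equals $(b-a)^2(2b+a)/12$. The second equals $\int_0^\infty\omega\psi$, where
\[
\omega(t)=(b-2t)_+-(a-2t)_+ .
\]
Because $b<2a$, the function $\omega$ vanishes for $t\ge a$. Moreover
\[
\frac12\int_0^a\omega^2=\frac{(b-a)^2}{12}\big(2\min(a,b)+\max(a,b)\big).
\]
Consequently
\begin{equation}\label{eq:square}
W(x)=\frac{(b-a)_+^3}{12}+\frac12\int_0^a\big(\psi(t)+\omega(t)\big)^2dt\ \ge\ 0 .
\end{equation}

Replacing $r(x)$ and $e(x)$ by $r(-x)$ and $-e(-x)$ exchanges $(A_+,B_+)$ and $(A_-,B_-)$. So $A_-+B_-\ge0$ as well. By \eqref{eq:A} and \eqref{eq:B},
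\[
\frac13\int_0^\ell(r^3-1)=(A_++B_+)+(A_-+B_-)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:large}]
For a nonzero periodic measure $\nu$, put
\[
w_p(\rho)=\frac{\min(\rho,2)^p-1}p,\qquad
\mathcal E(\nu)=\av{w_p(\rho_\nu)}+\frac{m(\nu)-1}q .
\]
It suffices to prove that $\mathcal E(\nu)\ge0$ for all such $\nu$, when $p$ is large.

\emph{Step 1: reduction to bounded local mass.} Taking a multiple of the period, we may assume $\ell\ge1$. We tile $\R^d$ periodically by equal half-open cubes with side in $[1/2,1]$. Let $v_0=(3+2^{1+1/s})^d$, and call a tile \emph{heavy} if its mass exceeds $(q+1)v_0$. We form $\nu'$ by removing the mass of the heavy tiles, and adding Lebesgue measure on the set of points within distance $2^{1/s}+1$ of them. This set has measure at most $v_0$ per heavy tile.

At a point within distance $2^{1/s}$ of a heavy tile we have $\rho_{\nu'}\le1$, so $w_p(\rho_{\nu'})\le0\le w_p(\rho_\nu)+1$. At any other point, $\min(\rho_{\nu'},2)\le\min(\rho_\nu,2)$. If there are $N$ heavy tiles in a period, it follows that
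\[
\ell^d\big(\mathcal E(\nu')-\mathcal E(\nu)\big)\le N\Big(v_0+\frac{v_0-(q+1)v_0}q\Big)=0 .
\]
So we may assume that every tile has mass at most $(q+1)v_0+1$. This bound does not depend on $p$.

\emph{Step 2: a pointwise inequality.} Let
\[
y(x)=F_\nu(x,1)-1,\qquad z(x)=\partial_\rho F_\nu(x,1)-q .
\]
By step 1, there is $K\ge1$, depending only on $s$ and $d$, such that $|y|,|z|\le K$ and $\partial_\rho F_\nu(x,\cdot)$ is $K$-Lipschitz on $[0,2]$. We claim that for $p\ge p_0(s,d)$, at every point,
\begin{equation}\label{eq:pointwise}
w_p(\rho_\nu)+\frac yq\ge\frac{y^2}{2qK}-\frac{z^2}{2p}.
\end{equation}
Write $\rho_\nu=1+t$ and take $p>q$. There are three cases.

If $t\ge1$, the left side is at least $(2^p-1)/p-1$, and the right side is at most $K$.

If $t\le-q/p$, lemma~\ref{lem:basic}(b) gives $y\ge(1+t)^{-2}-1\ge2q/p$. Since $w_p\ge-1/p$, the left side is at least $y/(2q)\ge y^2/(2qK)$.

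If $-q/p<t<1$, Taylor's formula applied to $F_\nu(x,1+t)=1$ gives $|y+(q+z)t|\le Kt^2$. Hence $|y|\le(q+2K)|t|$, and
\[
\frac yq\ge-t-\frac{|zt|}q-Kt^2\ge-t-\frac{pt^2}{2q^2}-\frac{z^2}{2p}-Kt^2 .
\]
The ratio
\[
\frac{w_p(1+t)-t}{t^2}=(p-1)\int_0^1(1-v)(1+vt)^{p-2}\,dv
\]
increases with $t$. At $t=-q/p$ it is at least $(q-1)p/q^2\ge p/q^2$. So the left side of \eqref{eq:pointwise} is at least $(p/(2q^2)-K)t^2-z^2/(2p)$. Together with $|y|\le(q+2K)|t|$, this proves the claim for large $p$.

\emph{Step 3: averaging.} We have
\[
y=c^{-1}\varphi^2*(\nu-\lambda),\qquad z=2c^{-1}\varphi*(\nu-\lambda).
\]
So $\av y=m(\nu)-1$, and Parseval's identity with $|\Phi_1|\le K_0\Phi_2$ gives $\av{z^2}\le4K_0^2\av{y^2}$. Averaging \eqref{eq:pointwise}, we obtain
\[
\mathcal E(\nu)\ge\Big(\frac1{2qK}-\frac{2K_0^2}p\Big)\av{y^2},
\]
which is nonnegative for large $p$.
\end{proof}

\appendix

\section{Well known facts on radial Fourier transforms}\label{sec:fourier}

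\subsection{Behaviour at infinity}

We use two classical formulas, see \cite[chapter IV]{SW71} and \cite[chapter II]{GS64}.

First, the Fourier transform of $(1-|t|^2)_+^j$ is a positive multiple of $k^{-d/2-j}J_{d/2+j}(k)$, where the Bessel function satisfies
\[
J_\gamma(k)=\sqrt{2/(\pi k)}\,\cos(k-\gamma\pi/2-\pi/4)+O(k^{-3/2}).
\]

Second, let $\zeta$ be a smooth radial function, equal to $1$ near $0$ and supported in $\{|t|\le1/2\}$. For $\gamma>0$ and every $N$, the transform of $\zeta(t)|t|^\gamma$ is
\[
2^{\gamma+d}\pi^{d/2}\,\frac{\Gamma((\gamma+d)/2)}{\Gamma(-\gamma/2)}\,k^{-d-\gamma}+O(k^{-N}).
\]
The leading coefficient is negative when $0<\gamma<2$.

Near the unit sphere, we expand $1-|t|^s$ in powers of $1-|t|^2$. For any $N\ge2$, and up to compactly supported functions of class $C^N$, this gives
\begin{align*}
\varphi&=-\zeta|t|^s+\tfrac s2(1-|t|^2)_++\sum_{j=2}^Na_j(1-|t|^2)_+^j,\\
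\varphi^2&=-2\zeta|t|^s+\zeta|t|^{2s}+\sum_{j=2}^Nb_j(1-|t|^2)_+^j,
\end{align*}
for some constants $a_j,b_j$. Taking $N$ large, we find $A_1,A_2>0$ such that, as $k\to\infty$,
\begin{align}
\Phi_1(k)&=A_1k^{-d-s}+A_2k^{-(d+3)/2}\cos\big(k-(d+3)\pi/4\big)+O(k^{-(d+5)/2}),\label{eq:Phi1}\\
\Phi_2(k)&=2A_1k^{-d-s}+O(k^{-d-2s})+O(k^{-(d+5)/2}).\label{eq:Phi2}
\end{align}

\subsection{Positivity}\label{sec:positivity}

When $d\le3$, we have $\Phi_2(k)>0$ for all $k$. This is a case of Askey's criterion \cite{A73}, and we recall the argument. In $\R^3$, the transform of $(1-|t|)_+^2$ is
\[
8\pi\,\frac{2k+k\cos k-3\sin k}{k^5}.
\]
It is integrable. It is also positive, because $k-3\sin k/(2+\cos k)$ vanishes at $0$ and has derivative $(1-\cos k)^2/(2+\cos k)^2$. Integrating out one or two coordinates of the frequency shows that the transforms in $\R^2$ and $\R$ are positive too.

On $(0,\infty)$, minus the derivative of $(1-v^s)_+^2$ is $2sv^{s-1}(1-v^s)_+$. This function is convex, being a product of nonnegative, nonincreasing and convex functions, and it vanishes for $v\ge1$. Hence
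\[
\varphi(t)^2=\int(h-|t|)_+^2\,\varpi(dh)
\]
for a nonzero positive measure $\varpi$ on $(0,1]$, and the claim follows.

\end{document}
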